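# A Short Proof of the Finite-Sample Bound for Regularized Fitted Q-Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract—** Farahmand, Ghavamzadeh, Szepesvári and Mannor gave a high-probability $L^2$ bound for one step of kernel-based regularized fitted Q-iteration. They assume independent samples, states in $[0,1]^d$, finitely many actions, a kernel of smoothness $s>d$, bounded rewards and iterates, and a Bellman target in the Hilbert space of the kernel. We give a short proof under the same assumptions. It keeps the leading constant 2 and covers every sample size, regularization coefficient and confidence level. Its probabilistic part is one application of Markov's inequality and two Gaussian integrals. For finite concentrability coefficients we also derive the resulting bound on the loss of the greedy policy, correcting the complexity term in its published statement.

## I. INTRODUCTION

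Regularized fitted Q-iteration computes a policy by solving a sequence of penalized least-squares problems. The quality of the policy depends on how well each fit generalizes beyond its sample. The main result of Farahmand et al. [6], their Theorem 2, quantifies this when the penalty is the squared norm of a reproducing kernel Hilbert space (RKHS).

Several routes to such bounds are known. The one indicated in [6] extends Theorem 21.1 of [8], which rests on chaining and peeling, and combines it with the capacity estimates of [20]. The analysis of [16] uses Talagrand's inequality and local Rademacher averages. In [5] and [10] the empirical covariance operator is compared with its expectation, which requires the sample to be large relative to the regularization and confidence levels. The most elementary treatment we know is [12]. It bounds only the expected error, with factors that grow when the regularization coefficient falls below the inverse sample size.

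In this paper we never compare the empirical norm with the population norm. We take an exponential inequality for one fixed function and average it over a Gaussian process whose posterior mean is the penalized least-squares estimate. A scalar inequality then replaces the posterior by its mean, *whatever the posterior variance is*. No covering numbers, symmetrization, peeling or operator concentration are needed. Smoothness enters only through a deterministic bound on a determinant.

Most of the ingredients are known. The averaging device belongs to the minimum description length and PAC-Bayesian literature [2], [18, Theorem 2.1], [3]. There it controls a Hellinger-type loss of a posterior draw; see [15] for the difficulties of converting this loss to $L^2$. The link between Gaussian processes, ridge regression and log-determinants appears in [11], [14], [19]. Bounding eigenvalues by polynomial approximation goes back to Weyl [17]. The closest work is that of Flynn [7], who uses the same prior and posterior to bound the error at fixed design points. What we add is the scalar step (9), which makes the method deliver the population error of the estimate itself. We have not seen it used for this purpose.

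The statements are numbered as in [6]. The proof of the main theorem, in Section V, is independent of Section IV. Section VI explains where our statements differ from the published ones.

## II. BACKGROUND AND NOTATION

Consider a Markov decision process with state space $\mathcal X$, a set $\mathcal A$ of $M$ actions, transition kernel $P$ and discount factor $\gamma\in(0,1)$. Rewards have distribution $S(\cdot|x,a)$ and mean $r(x,a)$.

**Assumption A1** $\mathcal X\subset\mathbb R^d$ is compact and $r$ is bounded.

We write $V^\pi$ for the value function of a policy $\pi$, and $V^*$ and $Q^*$ for the optimal value and action-value functions. Thus $V^*(x)=\max_aQ^*(x,a)$, and $Q^*$ is the bounded fixed point of
$$(TQ)(x,a)=r(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy|x,a).$$
A deterministic policy $\pi$ is *greedy* for $Q$ if $\pi(x)$ maximizes $Q(x,\cdot)$ for every $x$.

Samples come from a distribution $\nu$ on $\mathcal X\times\mathcal A$, and performance is measured under a distribution $\rho$ on $\mathcal X$. The $L^p(\nu)$-norm is $\|\cdot\|_{p,\nu}$, and we drop $p$ when it equals 2. All functions and policies are measurable.

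## III. ALGORITHM

Let $\kappa$ be a continuous positive semidefinite kernel on $\mathcal X\times\mathcal A$, with RKHS $\mathcal H$. The algorithm starts from a bounded function $Q_0$. Iteration $k$ draws $n$ fresh i.i.d. transitions $(Z_i,R_i,X_i')$, where $Z_i\sim\nu$, $R_i\sim S(\cdot|Z_i)$ and $X_i'\sim P(\cdot|Z_i)$. (The batch size $n$ is called $M_k$ in [6].) It forms the targets $Y_i=R_i+\gamma\max_aQ_k(X_i',a)$ and returns
$$Q_{k+1}=\operatorname*{argmin}_{Q\in\mathcal H}J(Q),\qquad J(Q)=\sum_{i=1}^n\big(Y_i-Q(Z_i)\big)^2+n\lambda\|Q\|_{\mathcal H}^2. \tag{1}$$

Let $\mathbf K=(\kappa(Z_i,Z_j))_{i,j}$ and $\mathbf G=\mathbf I+\mathbf K/(n\lambda)$. The solution has the standard form
$$Q_{k+1}(z)=\sum_i\alpha_i\kappa(z,Z_i),\qquad \alpha=(\mathbf K+n\lambda \mathbf I)^{-1}Y. \tag{2}$$
Its residual vector is $Y-\mathbf K\alpha=n\lambda\alpha$, so
$$\min_{\mathcal H}J=n\lambda\,\alpha^\top(n\lambda\alpha+\mathbf K\alpha)=Y^\top\mathbf G^{-1}Y. \tag{3}$$

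## IV. ERROR PROPAGATION

We first relate the regression errors $\varepsilon_k=TQ_k-Q_{k+1}$ to the loss of the final policy. This result is stated in [6] without proof and without defining its constants. We prove it by a version of the usual concentrability argument [1], [13].

Start the process from $X_0\sim\rho$. Let $c(m)\in[1,\infty]$ be the least constant such that, under every sequence of deterministic policies, the law of $(X_m,A_m)$ is at most $c(m)\nu$. The *concentrability coefficients* are
$$C^{(1,1)}_{\rho,\nu}=(1-\gamma)\sum_{m\ge0}\gamma^mc(m),\qquad C^{(2,1)}_{\rho,\nu}=(1-\gamma)^2\sum_{m\ge1}m\gamma^{m-1}c(m).$$
Put $C_p=(1-\gamma)\big(C^{(1,1)}_{\rho,\nu}\big)^{1/p}+\gamma\big(C^{(2,1)}_{\rho,\nu}\big)^{1/p}$.

**Theorem 1 ($L^p$-bound):** Assume A1, let $1\le p<\infty$, and suppose $C_p<\infty$. Let $K\ge1$, let $Q_0,\dots,Q_K$ be bounded, and let $\pi_K$ be greedy for $Q_K$. With $E_0=\|Q^*-Q_0\|_\infty$,
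$$\|V^*-V^{\pi_K}\|_{p,\rho}\le\frac{2}{(1-\gamma)^2}\Big[\gamma^{K/p}E_0+C_p\max_{k<K}\|\varepsilon_k\|_{p,\nu}\Big].$$

*Proof:* The operator $(Uf)(x)=\max_a\int f\,dP(\cdot|x,a)$ is monotone and sublinear, and it fixes constants. Set $u_k=\max_a|Q^*-Q_k|$, $\eta_k=\max_a|\varepsilon_k|$ and $D=V^*-V^{\pi_K}\ge0$. We have $Q^*-Q_{k+1}=TQ^*-TQ_k+\varepsilon_k$, and greediness gives $V^*(x)-Q^*(x,\pi_K(x))\le2u_K(x)$. Hence
$$u_{k+1}\le\eta_k+\gamma Uu_k,\qquad D\le2u_K+\gamma UD.$$
Since $D$ is bounded, iterating both inequalities gives
$$D\le\frac{2\gamma^KE_0}{1-\gamma}+2\sum_{t\ge0}\sum_{j=0}^{K-1}\gamma^{t+j}\,U^{t+j}\eta_{K-1-j}.$$

Choosing maximizing actions yields a sequence of deterministic policies under which $(U^m\eta_k)(x)=\mathbb E[\,|\varepsilon_k(X_m,A_m)|\mid X_0=x]$. By Jensen's inequality, $\|U^m\eta_k\|_{p,\rho}\le c(m)^{1/p}\|\varepsilon_k\|_{p,\nu}$. At most $1+m$ pairs $(t,j)$ have $t+j=m$. The weights defining each concentrability coefficient sum to one, so concavity of $x\mapsto x^{1/p}$ gives
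$$\sum_{m\ge0}(1+m)\gamma^mc(m)^{1/p}\le \frac{C_p}{(1-\gamma)^2}.$$
The triangle inequality and $\gamma^K/(1-\gamma)\le\gamma^{K/p}/(1-\gamma)^2$ finish the proof. ∎

## V. $L^2$-BOUND FOR REGULARIZED KERNEL REGRESSION

Now let $\mathcal X=[0,1]^d$. In [6] the kernel belongs, as a function of its two states, to the generalized Lipschitz space $\mathrm{Lip}^*(s,C(\mathcal X\times\mathcal X))$ of [20]. This space is defined through the differences
$$\Delta_t^\ell f(x)=\sum_{j=0}^\ell(-1)^{\ell-j}\binom\ell jf(x+jt).$$
We need the condition only for increments in the first state.

**Assumption A2** There are $s>d$, an integer $\ell>s$ and $\Lambda<\infty$ such that $|\kappa|\le\Lambda$ and every section $f=\kappa((\cdot,a),z)$ satisfies $|\Delta^\ell_tf(x)|\le\Lambda|t|^s$ whenever $x,x+\ell t\in\mathcal X$.

**Theorem 2:** Let $\mathcal X=[0,1]^d$ and assume A2. Fix $Q_k$ with $TQ_k\in\mathcal H$, and let $Q_{k+1}$ solve (1) for some $n\ge1$ and $\lambda>0$. Suppose that the sampled rewards, $Q_k$ and $Q_{k+1}$ are bounded in absolute value by a constant $L>0$. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
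$$\|Q_{k+1}-TQ_k\|_\nu^2\le2\lambda\|TQ_k\|_{\mathcal H}^2+\frac{32c_0L^2}{n\lambda^{d/s}}+\frac{64L^2\log(1/\delta)}{n}, \tag{4}$$
where $c_0$ depends only on $d,s,\ell,\Lambda$ and $M$.

In [6] the last two terms are written as $c_1L^4/(n\lambda^{d/s})$ and $c_2\log(1/\delta)/(nL^4)$, for unspecified $c_1,c_2>0$. That is (4) with $c_1=32c_0/L^2$ and $c_2=64L^6$. Section VI shows that the constants in that form cannot both be independent of $L$.

Besides the conditioning formula for Gaussian vectors, the proof uses two classical facts.

- *Hoeffding's lemma* [9]. A centered random variable $\xi$ with values in an interval of length $l$ satisfies $\mathbb Ee^{t\xi}\le e^{t^2l^2/8}$ for all real $t$.
- *Whitney's inequality* (due to Brudnyi in several variables; see [4]). A continuous function $f$ on a closed cube $I\subset\mathbb R^d$ is uniformly within $W\sup_{x,x+\ell t\in I}|\Delta_t^\ell f(x)|$ of a polynomial of degree less than $\ell$. The constant $W$ depends only on $d$ and $\ell$. This is the counterpart of Taylor's theorem for smoothness defined by differences.

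*Proof:* Write $q=TQ_k$ and $h=Q_{k+1}-q$. Then $\mathbb E[Y_i|Z_i]=q(Z_i)$, $|Y_i|\le2L$ and $|h|\le3L$. Put $\beta=1/(32L^2)$ and $b=3\beta/4$. For a real function $f$ on $\mathcal X\times\mathcal A$, define
$$w(f)=\exp\Big(-\beta\sum_{i=1}^n(Y_i-f(Z_i))^2\Big),\qquad \psi(f)=\int e^{-b(f-q)^2}d\nu\in(0,1].$$

*Step 1: Markov's inequality.* Fix $f$, and set $g_i=f(Z_i)-q(Z_i)$ and $\xi_i=Y_i-q(Z_i)$. Then $w(f)/w(q)=\prod_ie^{\beta(2\xi_ig_i-g_i^2)}$. Hoeffding's lemma gives
$$\mathbb E\big[e^{\beta(2\xi_ig_i-g_i^2)}\,\big|\,Z_i\big]\le e^{(8L^2\beta^2-\beta)g_i^2}=e^{-bg_i^2}.$$
By independence, $\mathbb E[w(f)/w(q)]\le\psi(f)^n$. Note that $f$ need not be bounded or lie in $\mathcal H$.

Let $F$ be a jointly measurable centered Gaussian process with covariance $\kappa/(2\beta n\lambda)$, independent of the sample.¹ Write $\mathbb E_F$ for expectation over $F$ alone. By Tonelli's theorem, $\mathbb E_F[w(F)\psi(F)^{-n}]/w(q)$ has mean at most one. So, with probability at least $1-\delta$,
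$$\mathbb E_F\big[w(F)\psi(F)^{-n}\big]\le w(q)/\delta. \tag{5}$$
Fix a sample satisfying (5) for the rest of the proof.

*Step 2: The posterior.* Up to a constant factor, $w(F)$ is the likelihood of observing $Y$ when independent $N(0,1/(2\beta))$ noise is added to the values $F(Z_i)$. In this auxiliary Gaussian model the observation vector has law $N(0,\mathbf G/(2\beta))$. Evaluating its density at $Y$ gives
$$\mathbb E_F\,w(F)=(\det\mathbf G)^{-1/2}e^{-\beta Y^\top\mathbf G^{-1}Y}\ge(\det\mathbf G)^{-1/2}e^{-\beta n\lambda\|q\|_{\mathcal H}^2}\,w(q), \tag{6}$$
where the inequality uses (3) and $\min J\le J(q)$.

The posterior expectation in this model is $\widetilde{\mathbb E}[\,\cdot\,]=\mathbb E_F[w(F)\,\cdot\,]/\mathbb E_Fw(F)$. Dividing (5) by (6),
$$\widetilde{\mathbb E}\big[\psi(F)^{-n}\big]\le\delta^{-1}(\det\mathbf G)^{1/2}e^{\beta n\lambda\|q\|_{\mathcal H}^2}. \tag{7}$$
By Gaussian conditioning, each $F(z)$ is normal under the posterior, with mean
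$$\widetilde{\mathbb E}F(z)=\sum_i\kappa(z,Z_i)\big[(\mathbf K+n\lambda\mathbf I)^{-1}Y\big]_i=Q_{k+1}(z). \tag{8}$$

*Step 3: Discarding the posterior variance.* Let $\zeta\sim N(\mu,v)$, where $b\mu^2\le1/2$ and $v\ge0$ is arbitrary. Put $u=1/(1+2bv)\in(0,1]$. Completing the square and using $u\le e^{-(1-u)}$,
$$\mathbb Ee^{-b\zeta^2}=\sqrt u\,e^{-ub\mu^2}\le e^{-(1-u)/2-ub\mu^2}\le e^{-b\mu^2}. \tag{9}$$
By (8), this applies to $\zeta=F(z)-q(z)$ with $\mu=h(z)$, because $bh^2\le27/128$. Integrate over $z$ and use $e^{-x}\le1-2x/3$ on $[0,1/2]$:
$$\widetilde{\mathbb E}\,\psi(F)\le\int e^{-bh^2}d\nu\le1-\tfrac\beta2\|h\|_\nu^2\le e^{-\beta\|h\|_\nu^2/2}.$$
By Jensen's inequality, the left side of (7) is therefore at least $e^{n\beta\|h\|_\nu^2/2}$. Taking logarithms,
$$\|h\|_\nu^2\le2\lambda\|q\|_{\mathcal H}^2+\frac{32L^2}{n}\Big(\log\det\mathbf G+2\log\frac1\delta\Big). \tag{10}$$

*Step 4: The determinant.* It remains to show that $\log\det\mathbf G\le c_0\lambda^{-d/s}$ for arbitrary points $Z_i$. Let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be the eigenvalues of $\mathbf K/n$.

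Cut $\mathcal X$ into $m^d$ cubes of side $1/m$. The functions that are polynomials of degree less than $\ell$ on each cube, for each action, form a space of dimension at most $M(\ell m)^d$. By A2 and Whitney's inequality, every $\kappa(\cdot,Z_j)$ is uniformly within $\epsilon_m=W\Lambda(\sqrt d/m)^s$ of a member of this space. Thus $\mathbf K$ is entrywise within $\epsilon_m$ of a matrix $\mathbf K'$ of rank at most $M(\ell m)^d$.

If $j>M(\ell m)^d$, the span of the first $j$ eigenvectors contains a unit vector $y$ with $\mathbf K'y=0$. Hence
$$\sigma_j\le y^\top(\mathbf K-\mathbf K')y/n\le\epsilon_m.$$
For $j>M\ell^d$ take the largest such $m$, which satisfies $j\le M(2\ell m)^d$. For $j\le M\ell^d$ use $\sigma_j\le\Lambda$. In both cases $\sigma_j\le cj^{-s/d}$, with $c$ depending only on $d,s,\ell,\Lambda,M$. Therefore
$$\log\det\mathbf G=\sum_j\log\Big(1+\frac{\sigma_j}\lambda\Big)\le\int_0^\infty\log\Big(1+\frac{c\,t^{-s/d}}{\lambda}\Big)dt=\Big(\frac c\lambda\Big)^{d/s}\int_0^\infty\log(1+t^{-s/d})\,dt.$$
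The last integral is finite because $s>d$. Substituting into (10) proves (4). ∎

¹ For example, take $F(z)=(2\beta n\lambda)^{-1/2}\sum_jN_je_j(z)$, where the $N_j$ are independent standard normals and $(e_j)$ is an orthonormal basis of the separable space $\mathcal H$. For each $z$ the series converges almost surely, since $\sum_je_j(z)^2=\kappa(z,z)$. Set $F(z)=0$ where it diverges.

The bound on $Q_{k+1}$ was used only in Step 3, and clipping can replace it. Suppose $|TQ_k|\le L$, and let $\bar h$ be the error of the minimizer after clipping to $[-L,L]$. Then $|\bar h|\le\min(|h|,2L)$, and (9) becomes $\sqrt u\,e^{-ubh^2}\le\sqrt u\,e^{-ub\bar h^2}\le e^{-b\bar h^2}$. So (4) holds for the clipped estimate even when the minimizer is not bounded by $L$.

Combining the two theorems gives a guarantee for the whole algorithm.

**Corollary 3 ($L^2$-bound):** Suppose that $C_2<\infty$ and that the hypotheses of Theorem 2 hold in each of $K$ iterations, with the same $n$, $\lambda$ and $L$. Let $\pi_K$ be greedy for $Q_K$, and let $B=\max_{k<K}\|TQ_k\|^2_{\mathcal H}$. Then, with probability at least $1-\delta$,
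$$\|V^*-V^{\pi_K}\|_\rho\le\frac2{(1-\gamma)^2}\left[\gamma^{K/2}E_0+C_2\Big(2\lambda B+\frac{32c_0L^2}{n\lambda^{d/s}}+\frac{64L^2\log(K/\delta)}n\Big)^{1/2}\right].$$

*Proof:* Apply Theorem 2 to each iteration, conditionally on the earlier batches, with $\delta/K$ in place of $\delta$. Take a union bound and apply Theorem 1 with $p=2$. ∎

If $B$ and $L$ stay bounded as $n$ grows, the choice $\lambda=n^{-s/(s+d)}$, with $K$ a sufficiently large multiple of $\log n$, gives a loss of order $n^{-s/(2(s+d))}$. This is the rate stated in [6].

## VI. EXAMPLES

The following examples are not used in the proofs. They explain the three differences between our statements and those printed in [6].

*Concentrability in Theorem 1.* Finite constants need not exist, even when $\nu$ has full support. Let every state be absorbing, let $\nu$ be uniform, and let $\rho$ be a point mass at a state that has a suboptimal action. Take $Q_0=Q^*$, and obtain $Q_1$ by making that action greedy at that one state. Then $E_0=\|\varepsilon_0\|_{p,\nu}=0$, but the loss of $\pi_1$ is positive.

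*Powers of $L$ in Theorem 2.* Take $\kappa\equiv1$, $\lambda=1$, $Q_k=0$, and rewards $\pm L$ with equal probability. Then $TQ_k=0$ and $Q_{k+1}$ is half the average reward, so $4n\|Q_{k+1}\|_\nu^2/L^2$ converges in law to $\chi_1^2$. Suppose the printed $c_1$ and $c_2$ were independent of $L$. Choosing $L^8=\log(1/\delta)$ would bound the $(1-\delta)$-quantile of $\chi_1^2$ by $O(\log^{1/4}(1/\delta))$, whereas it has order $\log(1/\delta)$.

*The quantity $B$ in Corollary 3.* The corollary in [6] has $\max_k\|T^kQ_0\|^2_{\mathcal H}$ in place of our $B$, with universal constants. That version is false.

Let $\mathcal A=\{1,2\}$ and $\gamma=0.9$, with deterministic rewards $r(x,a)=a-2\gamma$. Let $\rho$, $\nu$ and all next-state distributions be uniform. Then $C_2=\sqrt2$ and $Q^*(x,a)=a$. Take $Q_0=Q^*$, $K=n$, $\lambda=n^{-1/2}$ and
$$\kappa\big((x,a),(x',a')\big)=aa'+\tau\mathbf 1\{a=a'\},\qquad0\le\tau\le1.$$
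Assumption A2 holds with $\Lambda=5$. Moreover $E_0=0$ and $\|T^kQ_0\|_{\mathcal H}=\|Q^*\|_{\mathcal H}\le1$. So for fixed $L$ and $\delta$ the printed bound tends to zero as $n\to\infty$, uniformly in $\tau$.

For $\tau=0$ the iterates are $Q_k(x,a)=(1-y_k)a$, where $y_0=0$ and
$$y_{k+1}=\frac{\lambda+\gamma(1+p_k)\min(2y_k,1+y_k)}{\lambda+1+3p_k}.$$
Here $p_k$ is the frequency of action 2 in batch $k$. By induction $0\le y_k\le9$, so $|Q_k|\le16$ for every sample.

With probability at least $1-ne^{-n/50}$, all $p_k$ are at most $0.6$. On this event, once $\lambda\le0.01$, we have $y_1\ge\lambda/3$ and $y_{k+1}\ge1.02\min(y_k,1)$. Thus $y_K>1$ for large $n$. The greedy policy then always takes action 1, and its loss is $1/(1-\gamma)=10$.

For fixed $n$ the iterates depend on the sample only through its finitely many possible action sequences, and by (2) they are continuous in $\tau$. So for small $\tau>0$ the same policy results on that event, and $|Q_k|\le17$ for every sample. For such $\tau$ the space $\mathcal H$ contains every function of the action alone, so $TQ_k\in\mathcal H$. All hypotheses hold with $L=17$, and the printed bound fails.

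## VII. DISCUSSION

The proof separates the statistics from the approximation theory. Inequality (10) holds for any continuous kernel and any sampling distribution, given the boundedness assumptions and $TQ_k\in\mathcal H$. Another class of kernels therefore needs only another estimate of $\log\det\mathbf G$. Step 1 uses both the independence of the transitions and the freshness of each batch, and we have not treated reused samples or a single trajectory.
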